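# Relationship between MP and DPP for Stochastic Recursive Control with Jumps: The Exact Remainder and the Sharp Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Shi stated that, in recursive control of jump diffusions, the adjoint processes give an element of the second-order superjet of the value function along an optimal trajectory. Their hypotheses ask only for square integrability in the jump mark. We determine how much of this relation is true. We assume a bounded control domain, coefficients with bounded first and second derivatives, and the comparison condition $g_{\tilde z}>-1$. Suppose that the jump coefficient and the generator satisfy $|f_x|\le\rho$ and $|g_{\tilde z}|\le\kappa$, with envelopes $\rho,\kappa\in L^2(\nu)$. For every triple $(\nu,\rho,\kappa)$, we find the worst-case remainder in the first-order relation up to a constant factor. The second-order relation, with the bounded adjoint processes, holds for all such problems if and only if $\int\kappa\rho^2d\nu<\infty$. Without envelopes, an $L^4(\nu)$ bound on $f_x$ suffices. For each smaller exponent, we give an example in which both second-order jets are empty before the terminal time, along the optimal trajectory from almost every initial state. We also show that the second-order adjoint equation can have infinitely many square-integrable solutions, even when the cost is zero.

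**Keywords:** Backward stochastic differential equation with jumps, recursive optimal control, adjoint equation, dynamic programming principle, superjet, semiconcavity

## 1 Introduction

Recursive utilities, due to Duffie and Epstein [4], are described by the *backward stochastic differential equations* (BSDEs) of Pardoux and Peng [14]. Their optimization can be studied through the *maximum principle* (MP) or the *dynamic programming principle* (DPP). For diffusions, Zhou [24] linked the two methods by placing the adjoint processes of Peng [15] in the superjet of the value function; see also Yong and Zhou [23]. Nie et al. [13] extended this link to recursive costs.

For systems with jumps, Tang and Li [20] introduced a second-order adjoint equation, and Li and Peng [12] proved the DPP. Framstad et al. [6] connected MP and DPP for smooth value functions, and Shi and Wu [18] treated nonsmooth ones. Wang and Shi [21] considered recursive costs with jumps. Their Theorem 4.1 states that, along an optimal trajectory $\bar X$,

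$$
\{-p_s\}\times[-P_s,\infty)\subseteq\mathcal D_x^{2,+}V(s,\bar X_s),\qquad
\mathcal D_x^{2,-}V(s,\bar X_s)\subseteq\{-p_s\}\times(-\infty,-P_s].\tag{1.1}
$$

Here $V$ is the value function and $p,P$ are the adjoint processes. The weaker relation of order $\beta\in[1,2)$ is

$$
V(s,x')\le V(s,\bar X_s)-\langle p_s,x'-\bar X_s\rangle+o(|x'-\bar X_s|^\beta).\tag{1.2}
$$

In [21], the derivative $f_x$ of the jump coefficient is bounded in $L^2(\nu)$, and the generator $g$ is Lipschitz on $L^2(\nu)$, where $\nu$ is the jump intensity measure. The proof of (1.1) uses moments of the state up to order 16, which these hypotheses do not provide. One may therefore ask which order of relation holds, and what integrability is needed for order two.

The question does not arise if the dependence on the mark $e$ is bounded by $C(1\wedge|e|)$, as in Barles et al. [2] or, recently, Wu and Zhang [22]. Square-integrable bounds are also standard, however; see Pham [16] for $f$ and Quenez and Sulem [17] for $g$. Jing [9] gave sufficient conditions for semiconcavity in recursive problems with jumps. Feleqi [5] obtained moduli of semiconcavity for additive costs from moduli of the data. Song et al. [19] and the preprint [25] address a different difficulty, caused by spike variations of the control in the jump coefficient. We know of no earlier necessary integrability condition for (1.1), and no lower bound on the remainder in terms of the jump tails.

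Our results are the following. They assume (A1) and (A2) of Section 2. Items (1), (2) and (4) concern the class of problems with given envelopes $|f_x|\le\rho$ and $|g_{\tilde z}|\le\kappa$ in $L^2(\nu)$.

(1) The first-order remainder is at most a constant times an explicit function $\varpi$ of $(\nu,\rho,\kappa)$. For every triple, a problem with linear dynamics and a linear generator attains this bound up to a constant (Theorem 3.1). For power tails, $\varpi$ differs from a power by a factor $\exp\{(2+o(1))\sqrt{(T-s)\log(1/\delta)}\}$ (Example 5.2).

(2) Relation (1.1), with the bounded adjoint processes, holds throughout the class if and only if $\int\kappa\rho^2d\nu<\infty$ (Theorem 4.1). When the integral diverges the superjet can be empty, so no other choice of $P$ repairs the relation. When $\kappa$ is bounded, (1.1) holds even if the state has no moment of order above two.

(3) Without envelopes, an $L^k(\nu)$ bound on $f_x$ gives (1.2) with $\beta=k/2$ for $2\le k<4$, and gives (1.1) for $k=4$ (Theorem 4.2). For $k<4$ no rate can be added to the term $o(\cdot)$, even if one only asks for almost every initial state (Example 5.1). In particular, the integrability assumed in [21] gives the first-order relation and no better remainder.

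(4) Suppose $\int\kappa\rho^2d\nu<\infty$. The second-order adjoint equation has a unique square-integrable solution throughout the class if and only if $\int(1+\kappa)^2\rho^4d\nu<\infty$ (Theorem 4.3). Otherwise it can have further solutions, which violate (1.1).

Subtracting $\langle p,\hat X\rangle$ from the variation of the backward equation is an idea of Hu [8], also used in [13, 21]. Separating the large jumps is the classical interlacing device [1], and Example 5.1 uses a lacunary series of Weierstrass type [7]. The new step is an estimate, conditional on the large jumps, whose constant does not grow with their number.

Section 2 formulates the problem and solves the adjoint equations. Sections 3 and 4 treat the first-order and second-order relations. Section 5 contains examples, and Section 6 concludes.

*Notations.* We write $\mathcal L^k=L^k(\nu)$, and $\|\cdot\|$ for the norm of $\mathcal L^2$. Matrices carry the operator norm, and $\mathcal S^n$ is the space of symmetric matrices. A pair $(a,A)\in\mathbf R^n\times\mathcal S^n$ belongs to $\mathcal D_x^{2,+}V(s,x)$ if
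$$V(s,x+y)\le V(s,x)+\langle a,y\rangle+\tfrac12\langle Ay,y\rangle+o(|y|^2).$$
The reverse inequality defines $\mathcal D_x^{2,-}$. Left limits are understood in integrands of jump integrals. The constant $C$ may change from line to line.

## 2 Problem statement, adjoint equations and DPP

Fix $T>0$, a nonempty bounded Borel set $\mathbf U\subset\mathbf R^d$, and a $\sigma$-finite measure $\nu$ on a Polish space $\mathcal E$. Given $t\in[0,T)$, let $W$ be a one-dimensional Brownian motion on $[t,T]$. Let $N$ be an independent Poisson random measure with intensity $\nu(de)ds$ and compensated measure $\tilde N$. Their augmented filtration is $(\mathcal F_s)$, and $\mathcal U^w[t,T]$ is the set of $\mathbf U$-valued predictable processes.

We use the following fact repeatedly. An inequality between predictable functions of $(\omega,s,e)$ holds almost surely at all atoms of $N$ if and only if it holds $d\mathbf P\,ds\,d\nu$-almost everywhere.

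Write $\Theta=(X,Y,Z,\tilde Z)$, with values in $\mathbf H=\mathbf R^n\times\mathbf R\times\mathbf R\times\mathcal L^2$. The controlled system is

$$
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_{\mathcal E}f(s,X_{s-},u_s,e)\tilde N(de,ds),\\
-dY_s&=g(s,\Theta_s,u_s)ds-Z_sdW_s-\int_{\mathcal E}\tilde Z_s(e)\tilde N(de,ds),\\
X_t&=x,\qquad Y_T=\phi(X_T).
\end{aligned}\right.\tag{2.1}
$$

**Problem (SROCPJ).** Minimize $J(t,x;u):=-Y_t$ over $\mathcal U^w[t,T]$. The value function is $V(t,x):=\inf_uJ(t,x;u)$.

We identify $g_{\tilde z}$ with an element of $\mathcal L^2$ and use three assumptions.

**(A1)** The maps $b,\sigma,g,\phi$ and the $\mathcal L^2$-valued map $f$ are Borel. They are twice continuously Fréchet differentiable in $x$ (for $g$, in $\theta\in\mathbf H$). Their first and second derivatives, and their values at $x=0$ (for $g$, at $\theta=0$), are bounded by a constant $L$.

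**(A2)** For all $(s,\theta,u)$, we have $g_{\tilde z}(s,\theta,u)>-1$, $\nu$-a.e.

**(A3)** There are nonnegative $\rho,\kappa\in\mathcal L^2$ such that $|f_x(s,x,u,\cdot)|\le\rho$ and $|g_{\tilde z}(s,\theta,u)|\le\kappa$, $\nu$-a.e., for all arguments.

For fixed $T,\nu,\rho,\kappa$, let $\mathcal C(\rho,\kappa)$ be the class of all problems satisfying (A1)–(A3).

**Remark 2.1.** For bounded $\mathbf U$, (A1) follows from (H1)–(H3) of [21]. Condition (A2) is not listed there. It is the usual strict comparison condition [17], and we need it only in Lemma 2.3. All our examples satisfy (H1)–(H3) of [21] and have $g_{\tilde z}\ge0$.

Although [21] defines $g$ on $\mathcal L^2$, some of its formulas put $g_{\tilde z}$ outside the $\nu$-integral. Read in that narrower way, with $\nu$ finite, they correspond to a constant $\kappa$. Theorems 4.1 and 4.3 cover this case too. Our examples with empty jets have unbounded $\kappa$.

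We recall the basic estimate for a BSDE with jumps (BSDEP); see [2, 10, 20]. Suppose that the generator $G$ is Lipschitz, and that the terminal value $\eta$ and $\int_t^T|G(r,0)|dr$ are square integrable. Then there is a unique square-integrable solution $(K,\zeta,\tilde\zeta)$, and

$$
|K_s|^2+\mathbf E\Big[\int_s^T(|\zeta_r|^2+\|\tilde\zeta_r\|^2)dr\,\Big|\,\mathcal F_s\Big]
\le C\,\mathbf E\Big[|\eta|^2+\Big(\int_s^T|G(r,0)|dr\Big)^2\,\Big|\,\mathcal F_s\Big].\tag{2.2}
$$

We also need Garsia's lemma [3, Chapter VI].

**Lemma 2.1.** *Let $A$ be continuous, increasing and adapted, with $A_t=0$. Let $\eta\ge0$ be integrable, and suppose that $\mathbf E[A_T-A_s|\mathcal F_s]\le\mathbf E[\eta|\mathcal F_s]$ for all $s$. Then, for every nonnegative adapted RCLL process $K$ and every $k\ge1$,*
$$\mathbf E\int_t^TK_sdA_s\le\mathbf E\big[\eta\sup_sK_s\big],\qquad \mathbf EA_T^k\le k^k\,\mathbf E\eta^k.$$

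*Proof.* For the first bound, replace $K$ by its running maximum, integrate by parts and take optional projections. For the second, choose $K=k(A\wedge c)^{k-1}$, use Hölder's inequality and let $c\to\infty$. □

Fix a control $\bar u$, not necessarily optimal, with solution $\bar\Theta$. A bar denotes evaluation along $(\bar\Theta,\bar u)$. Set
$$\gamma_s(e):=\bar g_{\tilde z}(s)(e),\qquad F_s(e):=I+\bar f_x(s,e).$$
The first-order adjoint equation of [21] is

$$
\left\{\begin{aligned}
-dp&=\Big\{\bar b_x^\top p+\bar\sigma_x^\top q+\int_{\mathcal E}\bar f_x^\top\tilde q\,d\nu+\Psi^*D\bar g\Big\}ds-q\,dW-\int_{\mathcal E}\tilde q\,\tilde N(de,ds),\\
p_T&=\phi_x(\bar X_T),
\end{aligned}\right.\tag{2.3}
$$

where $\Psi_s:\mathbf R^n\to\mathbf H$, with adjoint $\Psi_s^*$, is given by
$$\Psi v:=\big(v,\ \langle p,v\rangle,\ \langle q,v\rangle+\langle p,\bar\sigma_xv\rangle,\ \langle\tilde q,v\rangle+\langle p+\tilde q,\bar f_xv\rangle\big).$$
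After collecting terms, the second-order adjoint equation is

$$
\left\{\begin{aligned}
-dP=\Big\{&P\bar b_x+\bar b_x^\top P+\bar\sigma_x^\top P\bar\sigma_x+Q\bar\sigma_x+\bar\sigma_x^\top Q+\bar g_yP+\bar g_z(Q+P\bar\sigma_x+\bar\sigma_x^\top P)\\
&+\int_{\mathcal E}\big[(1+\gamma)\big(F^\top(P+\tilde Q)F-P\big)-\tilde Q-\bar f_x^\top P-P\bar f_x\big]d\nu+\Sigma\Big\}ds\\
&-Q\,dW-\int_{\mathcal E}\tilde Q\,\tilde N(de,ds),\qquad P_T=\phi_{xx}(\bar X_T),
\end{aligned}\right.\tag{2.4}
$$

where
$$\Sigma:=\langle p,\bar b_{xx}\rangle+\langle q+\bar g_zp,\bar\sigma_{xx}\rangle+\int_{\mathcal E}\langle\tilde q+\gamma(p+\tilde q),\bar f_{xx}\rangle d\nu+\Psi^*D^2\bar g\,\Psi.$$
Finally, let $h_t=1$ and
$$dh_s=h_{s-}\Big(\bar g_yds+\bar g_zdW_s+\int_{\mathcal E}\gamma\,\tilde N(de,ds)\Big).$$
The variable $h^*:=\sup_s|h_s|$ satisfies $\mathbf E(h^*)^2\le C$.

Under (A1), neither (2.3) nor (2.4) need have a Lipschitz generator, because $\gamma\bar f_x$ and $|\bar f_x|^2$ need not belong to $\mathcal L^2$. We call a square-integrable solution *bounded* if its first component is bounded.

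**Lemma 2.2.** *Under (A1), equation (2.3) has a unique bounded solution. With $\chi_s:=1+|q_s|+\|\tilde q_s\|$ and $C=C(n,T,L)$,*
$$|p|+|\tilde q|\le C,\qquad \mathbf E\Big[\int_s^T\chi_r^2dr\,\Big|\,\mathcal F_s\Big]\le C.\tag{2.5}$$
*If also*
$$\operatorname*{ess\,sup}_{s,\omega}\int_{\mathcal E}|\gamma_s|\,|\bar f_x(s,\cdot)|^2d\nu<\infty,\tag{2.6}$$
*then (2.4) has a unique bounded solution.*

*Proof.* The jump integrand enters the two generators through the maps
$$\tilde q\mapsto(1+\gamma)F^\top\tilde q-\tilde q,\qquad \tilde Q\mapsto(1+\gamma)F^\top\tilde QF-\tilde Q.$$
On $\{|\bar f_x|\le1\}$ their norms are at most $C(|\gamma|+|\bar f_x|)$, which is bounded in $\mathcal L^2$. On $\{|\bar f_x|>1\}$ their norms are at most $C(1+|\gamma|)|\bar f_x|^i$, with $i=1$ and $i=2$ respectively. These restrictions are bounded in $\mathcal L^1$, by (A1) for $i=1$ and by (2.6) for $i=2$. The other linear coefficients are bounded for the same reasons. Each generator therefore has the form
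$$G(s,K,\zeta,\tilde\zeta)+\int_{\mathcal E}c_s\tilde\zeta\,d\nu+S_s,$$
where $G$ is linear and Lipschitz, $\int|c_s|d\nu\le C$, and $S=\bar g_x$ or $S=\Sigma$.

Suppose that $\mathbf E[(\int_s^T|S|dr)^2|\mathcal F_s]\le C$. Start from zero, and define $(K^{j+1},\zeta^{j+1},\tilde\zeta^{j+1})$ by inserting $\tilde\zeta^j$ in the term containing $c$. A process bounded by $D$ has jumps bounded by $2D$, so its jump integrand is bounded by $2D$. By (2.2), all iterates are bounded. Moreover, $d_j(s):=\operatorname{ess\,sup}\sup_{r\ge s}|K^{j+1}_r-K^j_r|$ satisfies
$$d_{j+1}(s)\le C\int_s^Td_j(r)dr.$$
Hence $d_j\le C(CT)^j/j!$. Thus $K^j$ and $\tilde\zeta^j$ converge uniformly, and by (2.2) the integrands converge in mean square. The limit is a bounded solution. The same inequality proves uniqueness.

This applies to (2.3), and (2.2) then gives (2.5). For (2.4), we have $|\Sigma|\le C\chi^2$, and
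$$\mathbf E\Big[\Big(\int_s^T\chi_r^2dr\Big)^2\Big|\mathcal F_s\Big]
=2\,\mathbf E\Big[\int_s^T\chi_r^2\,\mathbf E\Big[\int_r^T\chi_{r'}^2dr'\Big|\mathcal F_r\Big]dr\,\Big|\,\mathcal F_s\Big]\le C.\qquad\square$$

From now on, $p$ and $P$ denote the bounded solutions unless stated otherwise.

Fix $s\in[t,T)$ and freeze the noise up to time $s$. We use the standard conditioning property of the weak formulation; see [23, Chapter 4] and [18]. For almost every past $\omega$, the frozen control $\bar u^\omega$ belongs to $\mathcal U^w[s,T]$, and the frozen processes solve the equations with data $(s,\bar X_s(\omega),\bar u^\omega)$. By uniqueness, $\bar Y_s(\omega)=-J(s,\bar X_s(\omega);\bar u^\omega)$, and $p_s(\omega),P_s(\omega)$ are the initial values of the corresponding bounded adjoint processes.

**Lemma 2.3.** *Let (A1) and (A2) hold, and let $\bar u$ be optimal. For every $s\in[t,T)$, almost surely,*
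$$V(s,x')-V(s,\bar X_s)\le J(s,x';\bar u^\omega)-J(s,\bar X_s;\bar u^\omega)\quad\text{for all }x'.\tag{2.7}$$

*Proof.* It suffices to show that $-\bar Y_s=V(s,\bar X_s)$. Suppose that $-\bar Y_s>V(s,\bar X_s)$ with positive probability. The functions $J(s,\cdot\,;u)$ are uniformly Lipschitz. By localizing $\bar X_s$ near one point, we find $u'\in\mathcal U^w[s,T]$ and a non-null event $A\in\mathcal F_s$ on which $J(s,\bar X_s;u')<-\bar Y_s$.

Switch to $u'$ after time $s$ on $A$, and call the resulting backward process $Y'$. Then $Y'_s\ge\bar Y_s$, strictly on $A$. Linearizing $g$ on $[t,s]$ gives $Y'_t-\bar Y_t=\mathbf E[h'_s(Y'_s-\bar Y_s)]$, where the stochastic exponential $h'$ is strictly positive by (A2). This contradicts optimality. □

It is therefore enough to expand $J$ at the initial time, for an arbitrary control. At $s=T$, all the relations below reduce to Taylor's formula for $\phi$.

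## 3 Relationship between MP and DPP: First-order case

### 3.1 Some preliminary results

Put $\psi(a):=\min(a,a^2)$ for $a\ge0$. Then
$$c\,\psi(a)\le\psi(ca)\le c^2\psi(a)\quad(c\ge1),\qquad \psi(a)\le a^\beta\quad(1\le\beta\le2).\tag{3.1}$$

Fix $(t,x,\bar u)$, and let $x'=x+\delta v$ with $\delta>0$ and $|v|=1$. Let $\bar\Theta+\hat\Theta$ solve (2.1) from $x'$ under the same control. The mean-square estimate for the forward equation and (2.2) give

$$\mathbf E\Big[\sup_{r\ge s}|\hat X_r|^2+\int_s^T|\hat\Theta_r|^2dr\,\Big|\,\mathcal F_s\Big]\le C|\hat X_s|^2,\qquad|\hat Y_s|\le C|\hat X_s|.\tag{3.2}$$

Set $R_s:=\hat Y_s-\langle p_s,\hat X_s\rangle$, so that
$$J(t,x';\bar u)-J(t,x;\bar u)=-\langle p_t,x'-x\rangle-R_t.$$
Let
$$\varepsilon^b:=b(s,\bar X+\hat X,\bar u)-\bar b-\bar b_x\hat X,\qquad
\varepsilon^g:=g(s,\bar\Theta+\hat\Theta,\bar u)-\bar g-\langle D\bar g,\hat\Theta\rangle,$$
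and define $\varepsilon^\sigma,\varepsilon^f,\varepsilon^\phi$ in the same way. Put
$$S:=\langle p,\varepsilon^b\rangle+\langle q+\bar g_zp,\varepsilon^\sigma\rangle+\int_{\mathcal E}\langle\tilde q+\gamma(p+\tilde q),\varepsilon^f\rangle d\nu+\varepsilon^g,$$
$$\mathcal K:=\sup_s\psi(|\hat X_s|)+\int_t^T\big[\chi_s\psi(|\hat X_s|)+\psi(|\hat\Theta_s|)\big]ds.$$
Let $\xi$ solve the variational equation
$$d\xi=\bar b_x\xi\,ds+\bar\sigma_x\xi\,dW+\int_{\mathcal E}\bar f_x\xi\,\tilde N(de,ds),\qquad\xi_t=v.$$

**Lemma 3.1.** *Let (A1) hold.*

*(i) We have $|\varepsilon^\phi|+\int_t^T|S|ds\le C\mathcal K$, and*
$$R_t=\mathbf E\Big[h_T\varepsilon^\phi+\int_t^Th_sS_sds\Big],\qquad |R_t|\le C\,\mathbf E[h^*\mathcal K].\tag{3.3}$$

*(ii) Along any sequence $x'\to x$ whose directions converge to $v$, the following limits hold in probability:*
$$\delta^{-2}\mathcal K\to\mathcal K_0:=\sup_s|\xi_s|^2+\int_t^T(\chi|\xi|^2+|\Psi\xi|^2)ds,$$
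$$\delta^{-2}\Big(h_T\varepsilon^\phi+\int_t^ThS\,ds\Big)\to\frac12\Big(h_T\langle\phi_{xx}(\bar X_T)\xi_T,\xi_T\rangle+\int_t^Th\langle\Sigma\xi,\xi\rangle ds\Big).$$

*Proof.* (i) Since both first and second derivatives are bounded,
$$|\varepsilon^b|+|\varepsilon^\sigma|+\|\varepsilon^f\|\le C\psi(|\hat X|),\qquad|\varepsilon^\phi|\le C\psi(|\hat X_T|),\qquad|\varepsilon^g|\le C\psi(|\hat\Theta|).$$
Together with (2.5), this proves the first bound.

By Itô's formula and (2.3), the drift of $\langle p,\hat X\rangle$ is
$$-\langle D\bar g,\Psi\hat X\rangle+\langle p,\varepsilon^b\rangle+\langle q,\varepsilon^\sigma\rangle+\int_{\mathcal E}\langle\tilde q,\varepsilon^f\rangle d\nu.$$
The martingale integrands $(\zeta,\tilde\zeta)$ of $R$ satisfy
$$\hat\Theta-\Psi\hat X=\big(0,\ R,\ \zeta+\langle p,\varepsilon^\sigma\rangle,\ \tilde\zeta+\langle p+\tilde q,\varepsilon^f\rangle\big).$$
Consequently $R_T=\varepsilon^\phi$ and
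$$-dR=\Big\{\bar g_yR+\bar g_z\zeta+\int_{\mathcal E}\gamma\tilde\zeta\,d\nu+S\Big\}ds-\zeta\,dW-\int_{\mathcal E}\tilde\zeta\,\tilde N(de,ds).\tag{3.4}$$
So $hR+\int_t^\cdot hS\,ds$ is a local martingale, dominated by $Ch^*(\sup|\hat X|+\mathcal K)$. By $\psi(a)\le a$, (2.5), (3.2) and Lemma 2.1, the variable $\mathcal K$ is square integrable. The local martingale is therefore a martingale, which gives (3.3).

(ii) Let $b_x^\delta:=\int_0^1b_x(s,\bar X+a\hat X,\bar u)da$, and define the other averaged derivatives likewise. They are bounded, and they converge in measure to the barred derivatives.

The difference $\hat X/\delta-\xi$ solves a linear equation with these coefficients. Its sources are $(b_x^\delta-\bar b_x)\xi$ and the analogous terms for $\sigma$ and $f$. By dominated convergence, $\mathbf E\sup|\hat X/\delta-\xi|^2\to0$.

By Lemma 2.1, $\Psi\xi$ is square integrable. By Itô's formula, its last three components solve the BSDEP with driver $\langle D\bar g,\Psi\xi\rangle$ and terminal value $\langle\phi_x(\bar X_T),\xi_T\rangle$. Thus the backward part of $\hat\Theta/\delta-\Psi\xi$ has driver
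$$\langle Dg^\delta,\hat\Theta/\delta-\Psi\xi\rangle+\langle Dg^\delta-D\bar g,\Psi\xi\rangle,$$
and its terminal value tends to zero in mean square. Estimate (2.2) gives $\mathbf E\int|\hat\Theta/\delta-\Psi\xi|^2ds\to0$.

Every subsequence has a further subsequence along which, almost surely, $\hat X/\delta\to\xi$ uniformly and $\hat\Theta/\delta\to\Psi\xi$ both in $L^2(ds)$ and for almost every $s$. Taylor's formula then gives
$$\delta^{-2}S\to\tfrac12\langle\Sigma\xi,\xi\rangle\ \text{ for a.e. }s,\qquad\delta^{-2}\varepsilon^\phi\to\tfrac12\langle\phi_{xx}(\bar X_T)\xi_T,\xi_T\rangle.$$
Both $\delta^{-2}|S|$ and the integrand of $\delta^{-2}\mathcal K$ are at most $C(\chi|\hat X/\delta|^2+|\hat\Theta/\delta|^2)$, which converges in $L^1(ds)$. Generalized dominated convergence, applied path by path, proves both limits. □

### 3.2 Main results

Given $\rho$ and $\kappa$, let $B:=\{\rho>1\}$ and $\mu:=(1+\kappa)\mathbf 1_B\,\nu$. Define

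$$
\varpi(\tau,\delta):=\sum_{j=0}^\infty\frac{\tau^j}{j!}\int_{B^j}\psi\Big(\delta\prod_{i=1}^j\big(1+\rho(e_i)\big)\Big)\mu(de_1)\cdots\mu(de_j),\tag{3.5}
$$

where the term $j=0$ is $\psi(\delta)$. We have $\nu(B)\le\|\rho\|^2$, so $\int(1+\rho)d\mu<\infty$ by the Cauchy–Schwarz inequality. By (3.1),

$$\varpi(\tau,\delta)\le\delta^\beta\exp\Big(\tau\int(1+\rho)^\beta d\mu\Big),\qquad1\le\beta\le2.\tag{3.6}$$

In particular, $\varpi$ is finite. The next theorem identifies it as the worst-case remainder.

**Theorem 3.1.** *Let $\rho,\kappa\in\mathcal L^2$ be nonnegative.*

*(i) For every problem in $\mathcal C(\rho,\kappa)$, with $C=C(n,T,L,\|\rho\|)$,*
$$V(t,x+y)+V(t,x-y)-2V(t,x)\le C\varpi(T-t,|y|).\tag{3.7}$$
*Along any optimal trajectory, for every $s\in[t,T]$, almost surely,*
$$V(s,x')-V(s,\bar X_s)+\langle p_s,x'-\bar X_s\rangle\le C\varpi(T-s,|x'-\bar X_s|)\quad\text{for all }x'.\tag{3.8}$$

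*(ii) The class $\mathcal C(\rho,\kappa)$ contains a one-dimensional problem with linear dynamics and a linear generator, having an optimal trajectory along which*
$$V(s,x')-V(s,\bar X_s)+p_s(x'-\bar X_s)\ge\tfrac13\exp(-T\mu(B))\,\varpi(T-s,|x'-\bar X_s|)\tag{3.9}$$
*for all $s\in[t,T]$ and all $x'$.*

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii).

*Step 1: Conditioning on the large jumps.*

Let $\tau_1<\dots<\tau_\ell$ be the times of the atoms of $N$ with marks $e_1,\dots,e_\ell$ in $B$. Set $\tau_0=t$, $\tau_{\ell+1}=T$, and
$$M_s:=\prod_{1\le j\le\ell,\ \tau_j\le s}(1+\rho(e_j)),\qquad\Lambda_s:=\prod_{1\le j\le\ell,\ \tau_j\le s}(1+\kappa(e_j)).$$
Let $\mathcal G$ be generated by these atoms, and write $\mathbf E_{\mathcal G}$ for conditional expectation given $\mathcal G$.

The noises $W$ and $N|_{B^c}$ are independent of $\mathcal G$. They keep their martingale properties in the filtration $\mathcal G\vee\mathcal F_s$, and our stochastic integrals against them are unchanged. In this filtration, $\ell,\tau_j,e_j$ are known at time $t$. The constants below do not depend on them.

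*Step 2: Forward estimates.*

Let $\check X:=\hat X/(\delta M)$. Between large jumps, its drift is bounded by $C|\check X|$. This includes the compensator on $B$, since $\int_B\rho\,d\nu\le\|\rho\|^2$. Its diffusion coefficient is bounded by $C|\check X|$. Its jump coefficient on $B^c$ is bounded by $\rho|\check X|$, where $\rho\le1$. At each $\tau_j$, (A3) shows that $|\check X|$ does not increase.

Apply Itô's formula to $|\check X|^k$, $k\ge2$, and discard the nonpositive jumps at the times $\tau_j$. The drift is at most $C_k|\check X|^k$. The local martingale has predictable quadratic variation at most $C_k\int|\check X|^{2k}ds$. Localization and Gronwall's inequality bound every conditional moment of $\check X_s$. Doob's inequality then gives
$$\mathbf E_{\mathcal G}\,\Xi^k\le C_k\quad\text{for all }k,\qquad\Xi:=1+\sup_s|\check X_s|.\tag{3.10}$$

Let $h^0$ be the stochastic exponential of $\int\bar g_zdW+\int\!\int_{B^c}\gamma\,d\tilde N$. Then
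$$h_s=h_s^0\exp\Big(\int_t^s\Big(\bar g_y-\int_B\gamma\,d\nu\Big)dr\Big)\prod_{1\le j\le\ell,\ \tau_j\le s}\big(1+\gamma_{\tau_j}(e_j)\big).$$
It follows that
$$h^*\le C\Lambda_T\sup_s|h^0_s|,\qquad\mathbf E_{\mathcal G}\sup_s|h_s^0|^2\le C.\tag{3.11}$$

*Step 3: Backward estimates between two large jumps.*

Fix $0\le j\le\ell$, and put $I_j:=[\tau_j,\tau_{j+1})$ and $\delta_j:=\delta M_{\tau_j}$. Let $(K,\zeta,\tilde\zeta)$ stand for either $(p,q,\tilde q)$ or $\delta_j^{-1}(\hat Y,\hat Z,\hat{\tilde Z})$.

Applying $|\hat Y|\le C|\hat X|$ before and after a jump gives $|\hat{\tilde Z}_s(e)|\le C(2+\rho(e))|\hat X_{s-}|$ almost everywhere. With (2.5), we get in both cases
$$|K_s|+\|\tilde\zeta_s\mathbf 1_B\|\le C\Xi\quad\text{on }I_j.$$
Hence, on this interval,
$$dK=\alpha\,ds+\zeta\,dW+\int_{B^c}\tilde\zeta\,\tilde N(de,ds),\qquad|\alpha|\le C\big(\Xi+|\zeta|+\|\tilde\zeta\mathbf 1_{B^c}\|\big).$$

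Let $A_s:=\int_t^s\mathbf 1_{I_j}(|\zeta|^2+\|\tilde\zeta\mathbf 1_{B^c}\|^2)dr$. Itô's formula for $|K|^2$ on $I_j\cap[s,T]$ and Young's inequality yield
$$\mathbf E[A_T-A_s\,|\,\mathcal G\vee\mathcal F_s]\le C\,\mathbf E[\Xi^2\,|\,\mathcal G\vee\mathcal F_s].$$
Apply Lemma 2.1 conditionally on $\mathcal G$, and use (3.10). We obtain $\mathbf E_{\mathcal G}G_j^k\le C_k$ for all $k$, where
$$G_j:=\Xi^2\Big(1+\int_{I_j}\big(\chi_s^2+\delta_j^{-2}|\hat\Theta_s|^2\big)ds\Big).$$

*Step 4: Summation over the intervals.*

By (3.1), on $I_j$ we have
$$\psi(|\hat X|)\le\Xi^2\psi(\delta_j),\qquad\psi(|\hat\Theta|)\le(1+\delta_j^{-2}|\hat\Theta|^2)\psi(\delta_j).$$
Thus $\mathcal K\le C\sum_{j=0}^\ell\psi(\delta_j)G_j$. Each large jump at least doubles $M$, so (3.1) also gives $\psi(\delta_j)\le2^{j-\ell}\psi(\delta M_T)$. Combining this with (3.11),

$$h^*\mathcal K\le C\Lambda_T\,\psi(\delta M_T)\,H,\qquad H:=\sup_s|h_s^0|\sum_{j=0}^\ell2^{j-\ell}G_j,\qquad\mathbf E_{\mathcal G}H^{3/2}\le C.\tag{3.12}$$

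The last bound uses Minkowski's inequality in $L^6$ and Hölder's inequality with $\frac23=\frac12+\frac16$.

The variables $\Lambda_T$ and $M_T$ are $\mathcal G$-measurable. Therefore (3.3) gives, for every control,
$$|R_t|\le C\,\mathbf E[\Lambda_T\psi(\delta M_T)]=C\exp(-(T-t)\nu(B))\,\varpi(T-t,\delta).$$
Apply this at $x'=x\pm y$, with controls whose costs at $x$ approach $V(t,x)$, and add the two bounds. This proves (3.7). Applying it to $\bar u^\omega$ and using Lemma 2.3 proves (3.8).

*Step 5: The lower bound.*

Take $n=1$, $\sigma=0$ and

$$f=x\rho\mathbf 1_B,\qquad b=x\int_B\rho\,d\nu,\qquad g=\int_B\kappa\tilde z\,d\nu,\qquad\phi(x)=1-\sqrt{1+x^2}.\tag{3.13}$$

This problem lies in $\mathcal C(\rho,\kappa)$. Every control is optimal, and $X_s=xM_s$. Under the probability $h_T\,d\mathbf P$, the atoms with marks in $B$ have intensity $\mu$. Since $\sqrt{1+a^2}-1\ge\psi(a)/3$,
$$V(t,x)=\mathbf E\Big[h_T\Big(\sqrt{1+x^2M_T^2}-1\Big)\Big]\ge\tfrac13\exp(-(T-t)\mu(B))\,\varpi(T-t,|x|).$$
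From the initial state $0$ we have $\bar X\equiv0$, $p\equiv0$ and $V(s,0)=0$. This proves (3.9). □

**Remark 3.1.** In (3.13), $\mathbf EM_T^4=\infty$ whenever $\rho\notin\mathcal L^4$. So the higher moment bounds in [21, Lemma 4.2 and Corollary 4.1] need more than (H1) there.

In this and all later examples, subtracting $|u-u_0|^2$ from $g$, with $u_0\in\mathbf U$, makes the optimal control unique. It changes neither $V$ nor the adjoint equations.

## 4 Relationship between MP and DPP: Second-order case

We first reduce the second-order relation to uniform integrability.

**Lemma 4.1.** *Let (A1) and (2.6) hold. Suppose that the variables $\delta^{-2}h^*\mathcal K$, $x'\ne x$, are uniformly integrable. Then*
$$J(t,x';\bar u)-J(t,x;\bar u)=-\langle p_t,x'-x\rangle-\tfrac12\langle P_t(x'-x),x'-x\rangle+o(|x'-x|^2).\tag{4.1}$$
*If these hypotheses hold for all initial data and all controls, and (A2) holds, then (1.1) holds along every optimal trajectory, for every $s$, almost surely.*

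*Proof.* By compactness, it suffices to consider sequences $x'\to x$ whose directions converge to some $v$. Lemma 3.1 and uniform integrability give $\mathbf E[h^*\mathcal K_0]<\infty$ and
$$\frac{2R_t}{\delta^2}\to\mathbf E\Big[h_T\langle\phi_{xx}(\bar X_T)\xi_T,\xi_T\rangle+\int_t^Th\langle\Sigma\xi,\xi\rangle ds\Big].\tag{4.2}$$

By Itô's formula and (2.4), the process $\langle P\xi,\xi\rangle$ satisfies equation (3.4), with source $\langle\Sigma\xi,\xi\rangle$ and integrands
$$\zeta=\langle(Q+P\bar\sigma_x+\bar\sigma_x^\top P)\xi,\xi\rangle,\qquad\tilde\zeta=\langle(F^\top(P+\tilde Q)F-P)\xi,\xi\rangle.$$
Thus $h\langle P\xi,\xi\rangle+\int_t^\cdot h\langle\Sigma\xi,\xi\rangle ds$ is a local martingale. Its jump integrand is locally square integrable on $\{|\bar f_x|\le1\}$. On the complement it is locally integrable, by (2.6) and the boundedness of $P$ and $\tilde Q$.

This local martingale is dominated by $Ch^*\mathcal K_0$, so it is a martingale. The right side of (4.2) therefore equals $\langle P_tv,v\rangle$, which proves (4.1).

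Now apply (4.1) to $\bar u^\omega$. Lemma 2.3 gives the first inclusion in (1.1). If $(a,A)$ belongs to the subjet, then
$$\langle a+p_s,y\rangle+\tfrac12\langle(A+P_s)y,y\rangle\le o(|y|^2).$$
Hence $a=-p_s$ and $A\le-P_s$, which is the second inclusion. □

**Theorem 4.1.** *For nonnegative $\rho,\kappa\in\mathcal L^2$, the following are equivalent.*

*(a) $\int_{\mathcal E}\kappa\rho^2d\nu<\infty$.*

*(b) For every problem in $\mathcal C(\rho,\kappa)$ and every optimal trajectory, (2.4) has a unique bounded solution, and (1.1) holds for every $s$, almost surely.*

*(c) For every problem in $\mathcal C(\rho,\kappa)$ and every optimal trajectory, $\mathcal D_x^{2,+}V(s,\bar X_s)\ne\emptyset$ for every $s$, almost surely.*

*(d) For every problem in $\mathcal C(\rho,\kappa)$, there is a constant $C$ such that $V(t,x+y)+V(t,x-y)-2V(t,x)\le C|y|^2$ for all $t,x,y$.*

*Proof.* On $B^c$ we have $\kappa\rho^2\le\kappa\rho\in\mathcal L^1$. So (a) is equivalent to $\int(1+\rho)^2d\mu<\infty$.

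Assume (a). Then (d) follows from (3.6) and (3.7). Condition (2.6) holds, and $\Gamma:=\Lambda_TM_T^2$ is integrable. By (3.12), we have $\delta^{-2}h^*\mathcal K\le C\Gamma H$. Since $\Gamma$ is $\mathcal G$-measurable, for every $c>0$,
$$\Gamma H\mathbf 1_{\{H\le c\}}\le c\,\Gamma,\qquad\mathbf E[\Gamma H\mathbf 1_{\{H>c\}}]\le c^{-1/2}\,\mathbf E[\Gamma H^{3/2}]\le Cc^{-1/2}.$$
The family is therefore uniformly integrable. Lemmas 2.2 and 4.1 give (b), and (b) implies (c).

Suppose that (a) fails. The function $\delta^{-2}\psi(\delta a)$ increases to $a^2$ as $\delta\downarrow0$. By monotone convergence, $\delta^{-2}\varpi(\tau,\delta)\to\infty$ for every $\tau>0$. In problem (3.13), it follows that
$$\frac{V(s,\delta)+V(s,-\delta)-2V(s,0)}{\delta^2}\to\infty\qquad(s<T).$$
So (d) fails. The superjet along $\bar X\equiv0$ is empty for all $s<T$, so (c) fails as well. □

**Corollary 4.1.** *Let (A1)–(A3) hold, with $\rho\in\mathcal L^k$ and $\kappa\in\mathcal L^m$, where $2\le k<\infty$ and $2\le m\le\infty$. Put $\beta:=k(1-1/m)$. Along every optimal trajectory, for every $s$, almost surely, (1.1) holds if $\beta\ge2$, and (1.2) holds if $\beta<2$.*

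*Proof.* Hölder's inequality gives $\int(1+\rho)^\beta d\mu<\infty$. If $\beta\ge2$, apply Theorem 4.1. If $\beta<2$, then $\psi(a)\le a^\beta$ and $\psi(a)=o(a^\beta)$ as $a\to0$. Dominated convergence in (3.5) gives $\varpi(\tau,\delta)=o(\delta^\beta)$, and (3.8) applies. □

The next theorem needs no envelopes. For $k=2$, its integrability condition is already part of (A1).

**Theorem 4.2.** *Let (A1) and (A2) hold. Suppose that $\sup_{s,x,u}\|f_x(s,x,u,\cdot)\|_{\mathcal L^k}<\infty$ for some $k\in[2,4]$. Along every optimal trajectory, for every $s$, almost surely, (1.2) holds with $\beta=k/2$ if $k<4$, and (1.1) holds if $k=4$.*

*Proof.* Kunita's inequality [1, Theorem 4.4.23] states that, for $k\ge2$,
$$\mathbf E\sup_s\Big|\int_t^s\!\!\int_{\mathcal E}\eta\,d\tilde N\Big|^k\le C\,\mathbf E\Big[\Big(\int_t^T\|\eta\|^2ds\Big)^{k/2}+\int_t^T\|\eta\|_{\mathcal L^k}^kds\Big].$$
With Gronwall's inequality, it gives $\mathbf E\sup|\hat X|^k\le C\delta^k$. Lemma 2.1, applied with (2.5) and with (3.2), then gives
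$$\mathbf E\int_t^T\chi^2|\hat X|^kds+\mathbf E\Big(\int_t^T|\hat\Theta|^2ds\Big)^{k/2}\le C\delta^k.$$
Since $\psi(a)\le a^{k/2}$, we get $\mathbf E\mathcal K^2\le C\delta^k$. As $h^*$ is a fixed square-integrable variable, the family $\delta^{-k/2}h^*\mathcal K$ is uniformly integrable.

If $k<4$, this family tends to zero in probability by Lemma 3.1(ii). Hence $R_t=o(\delta^{k/2})$, and Lemma 2.3 gives (1.2). If $k=4$, then (2.6) holds by the Cauchy–Schwarz inequality, and Lemma 4.1 applies. □

It remains to explain why the bounded solution of (2.4) must be selected. By a *square-integrable solution* we mean one in the solution spaces of [21], for which the $\nu$-integral and the time integral of the driver converge absolutely.

**Theorem 4.3.** *Suppose that $\int\kappa\rho^2d\nu<\infty$. Equation (2.4) has only one square-integrable solution, for every problem in $\mathcal C(\rho,\kappa)$ and every control, if and only if*
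$$\int_{\mathcal E}(1+\kappa)^2\rho^4d\nu<\infty.\tag{4.3}$$
*If (4.3) fails, the class contains a problem with $V\equiv0$ such that every $c\in\mathbf R$ is the initial value of a square-integrable solution. For $c>0$, this solution can be chosen with $P_s>0$ for all $s<T$.*

*Proof.* The coefficient of $\tilde Q$ in (2.4) is bounded by $C(\kappa+\rho)$ on $B^c$, and by $C(1+\kappa)\rho^2$ on $B$. Under (4.3) the generator is Lipschitz, so uniqueness holds.

Suppose that (4.3) fails. Its integrand is always integrable on $B^c$, so
$$\vartheta:=\big((1+\kappa)(1+\rho)^2-1\big)\mathbf 1_B\in\mathcal L^1\setminus\mathcal L^2.$$
Take the coefficients (3.13), with $\phi$ replaced by $0$. Then $V=0$ and $(p,q,\tilde q)=0$. With $a:=\int((1+\rho)^2-1)d\mu$, equation (2.4) becomes
$$-dP=\Big(aP+\int_{\mathcal E}\vartheta\tilde Q\,d\nu\Big)ds-Q\,dW-\int_{\mathcal E}\tilde Q\,\tilde N(de,ds),\qquad P_T=0.\tag{4.4}$$

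Let $\vartheta_i:=\vartheta\mathbf 1_{\{\vartheta\le i\}}$. For $s<T$, let $i(s)$ be the least positive integer with $\|\vartheta_{i(s)}\|\ge(T-s)^{-1}$. Set
$$\eta_s:=\frac{\vartheta_{i(s)}}{(T-s)\|\vartheta_{i(s)}\|^2}.$$
Then $\eta_s\ge0$, $\|\eta_s\|\le1$ and $\int\vartheta\eta_sd\nu=(T-s)^{-1}$. The stochastic exponential $D$ of $\int_t^\cdot\!\int\eta\,d\tilde N$ is a strictly positive square-integrable martingale. Define
$$P_s:=c\exp(-a(s-t))\frac{T-s}{T-t}D_s,\qquad Q:=0,\qquad\tilde Q_s:=P_{s-}\eta_s.$$
The product rule shows that this triple solves (4.4). It is square integrable, and so is its driver $(a+(T-s)^{-1})P_s$. □

**Remark 4.1.** For $c>0$, this solution violates both (1.1) and the smooth-case inequality $-V_{xx}\ge P$ of [21, Theorem 3.1]. This already happens with $g=\phi=0$, for every $\rho\in\mathcal L^2\setminus\mathcal L^4$.

## 5 Some examples

The lower bound of Theorem 3.1 is attained along one special trajectory. The first example shows that the exponents of Section 4 cannot be improved by discarding a null set of initial states.

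**Example 5.1.** Let $k,m\ge2$ satisfy $\beta:=k(1-1/m)<2$. Let $\epsilon(\delta)>0$ tend to $0$, arbitrarily slowly, as $\delta\downarrow0$. We construct a problem satisfying (A1)–(A3), with $\rho\in\mathcal L^k$ and $\kappa\in\mathcal L^m$, that has the following property.

*For Lebesgue-almost every initial state, almost surely and for all $s\in[t,T)$,*
$$\limsup_{x'\to\bar X_s}\frac{V(s,x')-V(s,\bar X_s)+\langle p_s,x'-\bar X_s\rangle}{\epsilon(|x'-\bar X_s|)\,|x'-\bar X_s|^\beta}=+\infty,\tag{5.1}$$
$$\mathcal D_x^{2,+}V(s,\bar X_s)=\mathcal D_x^{2,-}V(s,\bar X_s)=\emptyset.\tag{5.2}$$

Choose integers $\lambda_j\ge2$ recursively, each an even multiple of the previous one. Write $a_j:=j^{-2}\lambda_j^{-\beta}$ and $\delta_j:=\pi/\lambda_j$. Since $\beta<2$, we can take $\lambda_j$ so large that
$$\delta_j^2\Big(1+\sum_{i<j}a_i\lambda_i^2\Big)+\epsilon(\delta_j)\delta_j^\beta\le\frac{a_j}{j}.\tag{5.3}$$
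On $\mathcal E=\mathbf Z\setminus\{0\}$, set
$$\nu(\{j\})=\nu(\{-j\})=\tfrac12j^{-2}\lambda_j^{-k},\qquad\rho(\pm j)=\lambda_j,\qquad\kappa(\pm j)=\lambda_j^{k/m}.$$
Then $\nu$ is finite, and $\int\rho^kd\nu=\int\kappa^md\nu=\sum j^{-2}$. Take $n=2$, $b=\sigma=0$ and
$$f(x,\pm j)=(0,\pm\lambda_jx_1),\qquad g=\int_{\mathcal E}(\kappa-1)\tilde z\,d\nu,\qquad\phi(x)=\cos x_2.$$

By symmetry, $\int f\,d\nu=0$. The first coordinate of the state therefore stays at $x_1$, and the second stays in $x_2+x_1\mathbf Z$. Under $h_T\,d\mathbf P$, each of the marks $\pm j$ has intensity $a_j/2$. The characteristic function of a compound Poisson variable gives
$$V(s,x)=-\cos(x_2)\exp\big(-(T-s)w(x_1)\big),\qquad w(y):=\sum_{j\ge1}a_j(1-\cos\lambda_jy).$$
The function $w$ is Lipschitz, because $\beta\ge1$. Moreover,
$$w(y+\delta_j)+w(y-\delta_j)-2w(y)=2\sum_ia_i\cos(\lambda_iy)(1-\cos\lambda_i\delta_j).$$
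The terms with $i>j$ vanish. The term $i=j$ equals $4a_j\cos\lambda_jy$. The terms with $i<j$ sum to $o(a_j)$, by (5.3). Since also $\delta_j^2=o(a_j)$, we obtain, with $y_j:=(\delta_j,0)$,
$$
\begin{aligned}
&V(s,x+y_j)+V(s,x-y_j)-2V(s,x)\\
&\qquad=4a_j(T-s)\cos(x_2)\exp\big(-(T-s)w(x_1)\big)\cos(\lambda_jx_1)+o(a_j).
\end{aligned}\tag{5.4}
$$

Weyl's theorem [11, Chapter 1, Theorem 4.1] says that, for distinct integers $\lambda_j$, the sequence $\lambda_jx_1$ is equidistributed modulo $2\pi$ for almost every $x_1$. Also, for almost every $x$, the cosine has no zero on $x_2+x_1\mathbf Z$.

Start from a point with both properties. At $\bar X_s$, for any $s<T$, the ratio of (5.4) to $a_j$ has positive upper limit and negative lower limit. By (5.3), both $a_j/\delta_j^2$ and $a_j/(\epsilon(\delta_j)\delta_j^\beta)$ tend to infinity. Linear terms cancel in the second difference, so (5.1) and (5.2) follow.

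Thus Corollary 4.1 is sharp. The choice $m=2$ shows that Theorem 4.2 is sharp. With $k=m=2$, the hypotheses of [21] allow the first-order remainder, divided by $|x'-\bar X_s|$, to tend to zero arbitrarily slowly.

**Example 5.2.** We evaluate $\varpi$ for power tails. Let $1<\beta\le2<\alpha<2\beta$. On $\mathcal E=(2,\infty)$, take
$$\nu(dy)=y^{-1-\alpha}dy,\qquad\rho(y)=y-1,\qquad\kappa(y)=y^{\alpha-\beta}-1.$$
Then $\rho,\kappa\in\mathcal L^2$ and $\mu(dy)=y^{-1-\beta}dy$. We claim that, for fixed $\tau>0$,
$$\varpi(\tau,\delta)=\delta^\beta\exp\Big((2+o(1))\sqrt{\tau\log(1/\delta)}\Big),\qquad\delta\downarrow0.\tag{5.5}$$

Write $\lambda=\log(1/\delta)$. For $0<\eta\le\beta-1$, inequality (3.6) with exponent $\beta-\eta$ gives
$$\varpi(\tau,\delta)\le\delta^\beta\exp(\eta\lambda+\tau/\eta).$$
The choice $\eta=\sqrt{\tau/\lambda}$ proves the upper bound.

For the lower bound, keep only the term $j=\lfloor\sqrt{\tau\lambda}\rfloor$ in (3.5). Substitute $w_i=\log y_i$, and restrict to the region $\lambda\le\sum w_i\le\lambda+1$. There the factor $\psi$ is at least $1$, and the density is at least $\exp(-\beta)\delta^\beta$. The region has volume at least $(\lambda-j\log2)^{j-1}/(j-1)!$. Hence
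$$\varpi(\tau,\delta)\ge\exp(-\beta)\,\delta^\beta\,\frac{\tau^j(\lambda-j\log2)^{j-1}}{j!\,(j-1)!}.$$
Stirling's formula gives (5.5).

The one-jump term of (3.5) has order $\delta^\beta$ if $\beta<2$, and order $\delta^2\log(1/\delta)$ if $\beta=2$. It is much smaller than (5.5). The worst-case remainder therefore cannot be found from a single large jump, and its order depends on the remaining time.

## 6 Concluding remarks

Under (A1)–(A3), the worst-case remainder in the first-order relation between MP and DPP is the function (3.5), up to a constant. The second-order relation holds throughout the class exactly when $\int\kappa\rho^2d\nu<\infty$. It must be stated with the bounded adjoint process, because uniqueness among square-integrable solutions requires the stronger condition (4.3).

Our results concern jets in the state variable, and our examples have no diffusion. We have not treated the time jets of [21, Theorem 4.2] or the effect of uniformly elliptic noise. For almost every initial state, Example 5.1 settles the scale of Lebesgue exponents. We do not know the exact condition on general $(\nu,\rho,\kappa)$ under which the superjet is nonempty along optimal trajectories from almost every initial state.

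## References

[1] D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009.

[2] G. Barles, R. Buckdahn, and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, *Stoch. & Stoch. Reports*, 60, 57–83, 1997.

[3] C. Dellacherie, P.A. Meyer, *Probabilities and Potential B*, North-Holland, 1982.

[4] D. Duffie, L.G. Epstein, Stochastic differential utility, *Econometrica*, 60, 353–394, 1992.

[5] E. Feleqi, Generalized semiconcavity of the value function of a jump diffusion optimal control problem, *NoDEA Nonlinear Differential Equations Appl.*, 22, 2015.

[6] N.C. Framstad, B. Øksendal, and A. Sulem, A sufficient stochastic maximum principle for optimal control of jump diffusions and applications to finance, *J. Optim. Theory Appl.*, 121, 77–98, 2004.

[7] G.H. Hardy, Weierstrass's non-differentiable function, *Trans. Amer. Math. Soc.*, 17, 301–325, 1916.

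[8] M.S. Hu, Stochastic global maximum principle for optimization with recursive utilities, *Probab. Uncertain. Quant. Risk*, 2, 1–20, 2017.

[9] S. Jing, Regularity properties of viscosity solutions of integro-partial differential equations of Hamilton–Jacobi–Bellman type, *Stoch. Proc. Appl.*, 123, 300–328, 2013.

[10] T. Kruse, A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, *Stochastics*, 88, 491–539, 2016.

[11] L. Kuipers, H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[12] J. Li, S.G. Peng, Stochastic optimization theory of backward stochastic differential equations with jumps and viscosity solutions of Hamilton–Jacobi–Bellman equations, *Nonlinear Anal.*, 70, 1776–1796, 2009.

[13] T.Y. Nie, J.T. Shi, and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, *SIAM J. Control Optim.*, 55, 3258–3294, 2017.

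[14] E. Pardoux, S.G. Peng, Adapted solution of a backward stochastic differential equation, *Syst. & Control Lett.*, 14, 55–61, 1990.

[15] S.G. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.*, 28, 966–979, 1990.

[16] H. Pham, Optimal stopping of controlled jump diffusion processes: a viscosity solution approach, *J. Math. Syst. Estimation Control*, 8, 1–27, 1998.

[17] M.C. Quenez, A. Sulem, BSDEs with jumps, optimization and applications to dynamic risk measures, *Stoch. Proc. Appl.*, 123, 3328–3357, 2013.

[18] J.T. Shi, Z. Wu, Relationship between MP and DPP for the stochastic optimal control problem of jump diffusions, *Appl. Math. & Optim.*, 63, 151–189, 2011.

[19] Y.Z. Song, S.J. Tang, and Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, *SIAM J. Control Optim.*, 58, 2171–2187, 2020.

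[20] S.J. Tang, X.J. Li, Necessary conditions for optimal control of stochastic systems with random jumps, *SIAM J. Control Optim.*, 32, 1447–1475, 1994.

[21] B. Wang, J.T. Shi, Relationship between general MP and DPP for the stochastic recursive optimal control problem with jumps: viscosity solution framework, *arXiv:2403.09044*, 2024.

[22] Z. Wu, Q. Zhang, Viscosity solutions of Hamilton–Jacobi–Bellman integro-differential equations with non-Lipschitz running costs, *arXiv:2611.31830*, 2026.

[23] J.M. Yong, X.Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.

[24] X.Y. Zhou, The connection between the maximum principle and dynamic programming in stochastic control, *Stoch. & Stoch. Reports*, 31, 1–13, 1990.

[25] New general maximum principles for optimal control of stochastic differential equations with random jumps — a random field approach, *arXiv:2612.33013*, 2026.
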